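# The Method of Multipliers for Nested Nondifferentiable Problems: Convergence with a Fixed Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsekas proposed minimizing a function built from smooth maps and convex terms by smoothing each term and updating one multiplier per term. When the terms are simply added, this is the method of multipliers. We analyze the procedure, with exact minimizations, when the terms are nested to any depth under a nonlinear outer function. For monotone convex compositions with a pseudoconvex outer function and a compact solution set in epigraph form, the values and the averaged iterates converge for every fixed penalty. If these problems are polyhedral, with constraints entering additively, a dual solution is reached in finitely many steps. For nonconvex problems with real-valued terms, second-order sufficiency and positivity of the weights of the terms give local convergence for large fixed penalties, without uniqueness of multipliers or strict complementarity. For almost all linear perturbations of a program made of smooth maps and kinks of either sign, the method with a large fixed penalty has no spurious local minimizers in a given compact set and converges linearly. An example shows what can fail when a weight vanishes.

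**Key Words.** Multiplier methods, nested composition, smoothing, pseudoconvexity, finite termination, second-order sufficiency.

## 1. Introduction

We consider the problem

$$\text{minimize } F(x)=h(x,v^1,\dots,v^m),\qquad \text{subject to } x\in X,\tag{1}$$

where the scalars $v^i$ are computed successively from

$$v^i=\gamma_i[g_i(x,v^1,\dots,v^{i-1})],\qquad i=1,\dots,m.\tag{2}$$

Here $X\subset R^n$ is closed and convex. The function $h$ and the $R^{r_i}$-valued maps $g_i$ are continuously differentiable on an open set containing $Z=X\times R^m$. Each $\gamma_i:R^{r_i}\to(-\infty,+\infty]$ is closed, proper, and convex, and $F(x)=+\infty$ if (2) produces $+\infty$. We write $z=(x,v)$ and call the indices $i$ *nodes*.

**Example 1.1.** *Sums*: $h=f(x)+\sum_i v^i$, and no $g_i$ depends on $v$.

**Example 1.2.** *Nonlinear Outer Functions*: No $g_i$ depends on $v$, but $h$ is arbitrary. One instance is the ratio $[f(x)+\sum_i v^i]/a(x)$, with $f$ convex and $a$ affine and positive on $X$.

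**Example 1.3.** *Disciplined Convex Programs* (Ref. 1): The maps $h$ and $g_i$ are affine, and each $\gamma_i$ is monotone, in the direction that preserves convexity, in the arguments that involve earlier nodes. Nested maxima, norms, and risk measures are of this kind.

**Example 1.4.** *Programs with Kinks*: Each $\gamma_i(t)=\max[0,t]$, and $h$ and $g_i$ are arbitrary smooth functions. This covers finite compositions of smooth maps with $\max$, $\min$, and $|\cdot|$.

In Ref. 2, Bertsekas replaced each $\gamma_i$ in Example 1.1 by a smooth function carrying a multiplier, and obtained a method of multipliers in the variable $x$ alone. At the end of Section 2 of that paper, he suggested applying the same formulas to Example 1.2. He had already used them for nested kinks (Ref. 3).

For Example 1.1, there is a mature theory. It gives global convergence for convex problems with any fixed penalty (Ref. 4), finite termination for linear programs (Ref. 5), and local convergence under second-order conditions (Refs. 6–7). Recent work in this setting includes Ref. 8. That theory does not apply to (1), because each node now enters the cost with a *weight* that changes between iterations and may vanish. Papavassilopoulos (Ref. 9) developed a local duality theory for nonlinear $h$, and we claim no novelty for the nondegenerate local case of Example 1.2. We know of no global convergence result with bounded penalties beyond Example 1.1.

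This paper extends all three parts of the theory to (1).

(i) For monotone convex compositions with pseudoconvex $h$, under a compactness assumption, values and averages converge for any fixed penalty. The iterates themselves converge after a proximal term is added, provided $h$ is convex and the nodes that are not real-valued have positive weight at a Kuhn–Tucker pair (Section 3).

(ii) If the data are also polyhedral, and each node is real-valued or enters $h$ with a positive coefficient, the dual iterates become optimal after finitely many steps. This holds although the smoothed functions are no longer piecewise quadratic (Section 4).

(iii) For nonconvex problems with real-valued nodes, second-order sufficiency gives local convergence from any ellipsoid of multipliers, of a specified family, on which the weights are positive. This condition cannot be relaxed in general. For generic instances of Example 1.4, no sign condition is needed (Section 5).

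The starting point is that, for convex problems, the procedure is a dual proximal method whose kernel is a *dilated* square. Such kernels were introduced for sequential games in Ref. 10, and their node-by-node structure appears in Ref. 11. Zhang and Lan (Ref. 12) use one dual variable per layer in first-order methods for nested convex problems. For convex $h$, once this identification is made, the estimates on values and averages are of a type known for Bregman proximal methods (Ref. 13). However, the kernel is in general neither strictly convex nor differentiable, and for nonconvex $h$ there is no concave dual problem without a gap. The remaining results therefore need other arguments.

## 2. Nested Approximation Procedure

A prime denotes transposition, and $\gamma_i^*$ is the conjugate of $\gamma_i$. For $c>0$ and $y^i\in R^{r_i}$, put

$$p_c^i(t,y^i)=\min_u\{\gamma_i(t-u)+y^{i\prime}u+\tfrac c2\|u\|^2\}=\max_\eta\{t'\eta-\gamma_i^*(\eta)-\|\eta-y^i\|^2/2c\}.\tag{3}$$

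This function is real-valued, convex, and continuously differentiable in $t$. Its gradient is the maximizing $\eta$, which equals $y^i+cu$ for the minimizing $u$ (Ref. 2, Lemmas 2.1–2.2) and is continuous in $(t,y^i)$.

Given $x$, $y=(y^1,\dots,y^m)$, and $c$, replace (2) by

$$v^i=p_c^i[g_i(z),y^i],\qquad \tilde y^i=\nabla_tp_c^i[g_i(z),y^i],\qquad i=1,\dots,m,\tag{4}$$

and set $F_c(x,y)=h(z)$. Starting from $y_0$, the procedure is

$$x_k\in\arg\min_{x\in X}F_{c_k}(x,y_k),\qquad y_{k+1}=\tilde y,\tag{5}$$

where $\tilde y$ is computed from $(x_k,y_k,c_k)$. We denote the corresponding point of (4) by $z_k$, and put $d_k=h(z_k)$.

A *pair* $\pi=(w,\eta)$ consists of scalars $w^i$ and vectors $\eta^i\in\operatorname{dom}\gamma_i^*$. Define

$$\ell_i(z,\eta^i)=\eta^{i\prime}g_i(z)-\gamma_i^*(\eta^i)-v^i,\qquad e_i(t,\eta^i)=\gamma_i(t)+\gamma_i^*(\eta^i)-t'\eta^i\ge0,$$

$$\ell(z,\pi)=\sum_iw^i\ell_i(z,\eta^i),\qquad L(z,\pi)=h(z)+\ell(z,\pi),\qquad D(\pi,y)=\tfrac12\sum_iw^i\|\eta^i-y^i\|^2.$$

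The equation $\nabla_vL=0$ is the backward recursion

$$w^i=\frac{\partial h(z)}{\partial v^i}+\sum_{j>i}w^j\,\eta^{j\prime}\frac{\partial g_j(z)}{\partial v^i}.\tag{6}$$

Its solution $w(z,\eta)$ is the vector of *weights*. We write $\tilde\pi=(w(z,\tilde y),\tilde y)$, and denote this pair at iteration $k$ by $\pi_{k+1}=(w_{k+1},y_{k+1})$.

Let $\bar x\in X$, and let $\bar z$ be obtained from (2). A *Kuhn–Tucker pair* at $\bar x$ is a pair $\bar\pi=(w(\bar z,\bar y),\bar y)$ such that $\bar y^i\in\partial\gamma_i[g_i(\bar z)]$ for all $i$, and $\nabla_xL(\bar z,\bar\pi)'(x-\bar x)\ge0$ on $X$. If all $\gamma_i$ are real-valued, every local minimizer has one, by the chain rule for subgradients (Ref. 14, Chapter 10).

The following identities require no convexity of $h$ or $g_i$.

**Lemma 2.1.** Let $z,\tilde y$ be given by (4), and let $\tau^i=g_i(z)-(\tilde y^i-y^i)/c$. Then

$$\tilde y^i\in\partial\gamma_i(\tau^i),\qquad v^i-\gamma_i(\tau^i)=(\|\tilde y^i\|^2-\|y^i\|^2)/2c,\tag{7}$$

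$$\ell_i(z,\eta^i)+e_i(\tau^i,\eta^i)=(\|\eta^i-y^i\|^2-\|\eta^i-\tilde y^i\|^2)/2c\quad\text{for all }\eta^i\in\operatorname{dom}\gamma_i^*,\tag{8}$$

$$\nabla_zL(z,\tilde\pi)=(\nabla_xF_c(x,y),0).\tag{9}$$

In particular, for every pair $\pi$ with $w\ge0$,

$$c\,\ell(z,\pi)\le D(\pi,y)-D(\pi,\tilde y),\tag{10}$$

and, whatever the signs of the weights,

$$c\,\ell(z,\tilde\pi)=D(\tilde\pi,y).\tag{11}$$

**Proof.** The minimizer in (3) is $u=(\tilde y^i-y^i)/c$. Its optimality condition and the minimal value give (7). The left side of (8) equals $\eta^{i\prime}u+\gamma_i(\tau^i)-v^i$, so (8) follows from (7). Relations (10)–(11) follow from $e_i\ge0$ and $e_i(\tau^i,\tilde y^i)=0$.

If $\xi$ is the derivative of $z$ along a direction $\xi_x$, differentiation of (4) gives $\nabla\ell_i(z,\tilde y^i)'\xi=0$ for all $i$. Hence $\nabla h'\xi=\nabla_zL'\xi=\nabla_xL'\xi_x$, which is (9). □

We measure the failure of (2) by

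$$\rho=\sum_i\big(\|g_i(z)-\tau^i\|+|v^i-\gamma_i(\tau^i)|\big).$$

Part (a) of the next lemma extends an approximation estimate of Ref. 3.

**Lemma 2.2.** (a) Let all $\gamma_i$ be real-valued. Let $x\in X$ and $y$ range over bounded sets, with $c$ bounded away from zero. Then $z$ and $\tilde y$ are bounded, and, for some constant $M$,

$$\rho+\|z-z(x)\|\le M\|\tilde y-y\|/c,$$

where $z(x)$ is the point given by (2).

(b) If $\gamma_i$ is real-valued and $\{g_i(z_k)\}$ is bounded, then $\{y_k^i\}$ is bounded.

**Proof.** (a) By (3), the convex functions $p_c^i(\cdot,y^i)$ are uniformly bounded above and below on bounded sets. Hence their gradients are uniformly bounded there too, and induction on $i$ bounds $z$ and $\tilde y$. The estimate for $\rho$ follows from (7). The estimate for $z-z(x)$ follows by a second induction, since $g_i$ and $\gamma_i$ are Lipschitz on bounded sets.

(b) Drop the index $i$, and fix $\eta\in\operatorname{dom}\gamma^*$. By (7),

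$$\tau'(y_{k+1}-\eta)\ge\gamma^*(y_{k+1})-\gamma^*(\eta).$$

Since $\gamma$ is real-valued, $\gamma^*$ grows superlinearly. The right side therefore exceeds $g(z_k)'(y_{k+1}-\eta)$ whenever $\|y_{k+1}-\eta\|$ exceeds a fixed constant. In that case $(y_{k+1}-y_k)'(y_{k+1}-\eta)<0$, so $\|y_{k+1}-\eta\|<\|y_k-\eta\|$. □

## 3. Convergence Analysis: Convex and Pseudoconvex Problems

Let $F^*$ and $X^*$ be the optimal value and the solution set of (1). Put

$$C=\{z\in Z:\gamma_i[g_i(z)]\le v^i\text{ for all }i\},\qquad H=\{z\in Z:h(z)\le F^*\}.$$

**Assumption A.**

(A1) For each $i$ and $\eta\in\operatorname{dom}\gamma_i^*$, the function $\eta'g_i$ is convex on $Z$ and nondecreasing in $v$.

(A2) The function $h$ is nondecreasing in $v$ and pseudoconvex on $Z$; that is, $\nabla h(z^\circ)'(z-z^\circ)\ge0$ implies $h(z)\ge h(z^\circ)$.

(A3) The set $Z^*=C\cap H$ is nonempty and bounded.

By monotonicity, (2) gives the least $v$ with $(x,v)\in C$. Thus $Z^*$ is the solution set of the epigraph form of (1), and its projection is $X^*$. Apart from requiring $X^*$ to be nonempty and bounded, (A3) only excludes nodes whose value can be raised indefinitely at no cost. Also, (6) gives $w^i\ge\partial h/\partial v^i\ge0$.

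Set

$$s_k=\sum_{j=0}^kc_j,\qquad \hat z_k=(\hat x_k,\hat v_k)=\frac1{s_k}\sum_{j=0}^kc_jz_j.$$

**Proposition 3.1.** Let Assumption A hold, and let $y_0$ be arbitrary.

(a) Each $F_c(\cdot,y)$ attains its minimum on $X$, and each of its stationary points on $X$ is a minimizer. Moreover,

$$F_{s_k}(\hat x_k,y_0)\le d_k\le d_{k+1}\le F^*.\tag{12}$$

(b) If $s_k\to\infty$, then $d_k\to F^*$ and $\operatorname{dist}(\hat x_k,X^*)\to0$. If, in addition, all $\gamma_i$ are real-valued, then $F(\hat x_k)-F^*=O(1/s_k)$.

(c) Let $\inf_kc_k>0$. Suppose that, for each $i$, either $\gamma_i$ is real-valued and Lipschitz or some Kuhn–Tucker pair has $w^i>0$. Then, for each $i$, either $w_k^i\to0$, or $y_k^i$ converges to a vector that belongs to $\partial\gamma_i[g_i(z^*)]$ for all $z^*\in Z^*$. If no weight tends to zero, in particular if $\nabla_vh>0$ on $Z$, then $\operatorname{dist}(x_k,X^*)\to0$.

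Relation (12) says that penalties accumulate: the value $d_k$ is at least the value of a single minimization with penalty $s_k$.

The proof uses the closed convex sets

$$C(c,y)=\{z\in Z:\ \ell_i(z,\eta)\le\|\eta-y^i\|^2/2c\ \text{ for all } i \text{ and all } \eta\in\operatorname{dom}\gamma_i^*\}.$$

By (3), these inequalities mean $p_c^i[g_i(z),y^i]\le v^i$. Hence

$$F_c(x,y)=\min\{h(x,v):(x,v)\in C(c,y)\}.$$

As $c\to\infty$, the sets $C(c,y)$ decrease to $C$, which is defined by the inequalities $\ell_i\le0$.

We also use two standard properties of pseudoconvex functions (Ref. 15). Their level sets are convex, and $h(z)\le h(z^\circ)$ implies $\nabla h(z^\circ)'(z-z^\circ)\le0$.

**Lemma 3.1.** Let Assumption A hold.

(a) The set $C(c,y)\cap H$ is nonempty and compact. It remains so if a constant $\beta\ge0$ is added to the right sides of the inequalities defining $C(c,y)$.

(b) If the multipliers are updated as in (5) from arbitrary points $x_k\in X$, then $\hat z_k\in C(s_k,y_0)$ and $h(\hat z_k)\le\max_{j\le k}d_j$.

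(c) Let $z^\circ\in Z$, and let $\pi$ be a pair with $w\ge0$ such that $\nabla_zL(z^\circ,\pi)'(z-z^\circ)\ge0$ on $Z$. Then, for $z\in Z$,

$$\ell(z,\pi)\le\ell(z^\circ,\pi)\ \Rightarrow\ h(z)\ge h(z^\circ),\qquad h(z)\le h(z^\circ)\ \Rightarrow\ \ell(z,\pi)\ge\ell(z^\circ,\pi).$$

**Proof.** (a) The set is closed and convex, and it contains $Z^*$. If it were unbounded, it would contain a half-line starting in $Z^*$. Each convex function $\ell_i(\cdot,\eta)$ is bounded above on this half-line, hence nonincreasing, hence nonpositive. The half-line would then lie in $Z^*$, contrary to (A3).

(b) Multiply (8) by $c_j$, discard $e_i$, and sum over $j$. By convexity,

$$s_k\,\ell_i(\hat z_k,\eta)\le\tfrac12\|\eta-y_0^i\|^2.$$

The bound on $h$ follows from the convexity of its level sets.

(c) Convexity of $\ell$ gives $\nabla h(z^\circ)'(z-z^\circ)\ge\ell(z^\circ,\pi)-\ell(z,\pi)$. Both implications follow. □

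**Proof of Proposition 3.1.** (a) Lemma 3.1(a) gives attainment and $d_k\le F^*$. If $x_k$ is merely stationary, then, by (9), Lemma 3.1(c) applies to $(z_k,\pi_{k+1})$. For $z\in C(c_k,y_k)$, (11) gives

$$\ell(z,\pi_{k+1})\le D(\pi_{k+1},y_k)/c_k=\ell(z_k,\pi_{k+1}).$$

Thus $h(z)\ge d_k$, and $x_k$ is a minimizer. For $z\in C(c_{k+1},y_{k+1})$, we have

$$\ell(z,\pi_{k+1})\le0\le\ell(z_k,\pi_{k+1}).$$

Thus $d_{k+1}\ge d_k$. Lemma 3.1(b) now gives (12).

(b) The points $\hat z_k$ lie in the compact sets $C(s_k,y_0)\cap H$, which decrease to $Z^*$. Hence $\operatorname{dist}(\hat z_k,Z^*)\to0$. Since $h(\hat z_k)\le d_k\le F^*$, we get $d_k\to F^*$. For real-valued nodes, Lemma 2.2(a) gives $F(\hat x_k)\le F_{s_k}(\hat x_k,y_0)+M/s_k$, and (12) gives the rate.

(c) Call a pair with $w\ge0$ a *certificate* if $\ell(\cdot,\pi)\ge0$ on $H$. Since $z_k\in H$, (10) shows that

$$D(\pi,y_{k+1})\le D(\pi,y_k)\quad\text{for every certificate }\pi.\tag{13}$$

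A Kuhn–Tucker pair has $\ell(\bar z,\bar\pi)=0$. By Lemma 3.1(c), $\bar z$ is optimal and $\bar\pi$ is a certificate. For Lipschitz $\gamma_i$, the set $\operatorname{dom}\gamma_i^*$ is bounded. It follows that $\{y_k\}$ is bounded. With $c=\inf_kc_k$, we then have $\ell_i(z_k,\eta)\le\|\eta\|^2/c+\beta$ for some $\beta$. By Lemma 3.1(a), $\{z_k\}$ is bounded, and hence so is $\{w_k\}$.

Let $(z^\circ,\pi^\circ)$ be a limit point of $(z_k,\pi_{k+1})$, with $\pi^\circ=(w^\circ,y^\circ)$. By (8), $\ell_i(z_k,y_{k+1}^i)\ge0$. Upper semicontinuity gives $\ell_i(z^\circ,y^{\circ i})\ge0$, and in particular $y^{\circ i}\in\operatorname{dom}\gamma_i^*$. The hypothesis of Lemma 3.1(c) passes to the limit, and $h(z^\circ)=F^*$. Therefore $\pi^\circ$ is a certificate.

By (13), $D(\pi^\circ,y_k)$ is nonincreasing. It tends to zero along a subsequence, and hence along the whole sequence. Thus $y_k^i\to y^{\circ i}$ whenever $w^{\circ i}>0$. At $z^*\in Z^*$, all $\ell_i$ are nonpositive and $\ell(z^*,\pi^\circ)\ge0$. So $w^{\circ i}>0$ forces $\ell_i(z^*,y^{\circ i})=0$, which implies $y^{\circ i}\in\partial\gamma_i[g_i(z^*)]$.

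If no weight tends to zero, then $y_k$ converges, and $\rho\to0$ by (7). Since the $\gamma_i$ are closed, all limit points of $z_k$ lie in $C\cap H$. □

When weights vanish, $x_k$ need not approach $X^*$; see Example 5.1. For convex $h$, a proximal term of the kind used in Ref. 4 removes this difficulty.

**Proposition 3.2.** Let Assumption A hold, with $h$ convex. Suppose that some Kuhn–Tucker pair has $w^i>0$ at every node that is not real-valued; this is automatic if all nodes are real-valued. Let $c_k=c>0$, and let $x_k$ minimize $F_c(x,y_k)+\|x-x_{k-1}\|^2/2c$ over $X$. Then, from any $x_{-1}$ and $y_0$, the sequence $\{x_k\}$ converges to a point of $X^*$.

**Proof.** Call $\pi$ *dual optimal* if $w\ge0$ and $L(\cdot,\pi)\ge F^*$ on $Z$. Kuhn–Tucker pairs are dual optimal. For dual optimal $\pi$, (10) gives

$$c(F^*-d_k)\le D(\pi,y_k)-D(\pi,y_{k+1}).\tag{14}$$

By (9), $z_k$ minimizes $L(z,\pi_{k+1})+\|x-x_{k-1}\|^2/2c$ over $Z$. By (11), $L(z_k,\pi_{k+1})\ge d_k$. Hence, for all $z\in Z$,

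$$2c[L(z,\pi_{k+1})-d_k]\ge\|x_k-x_{k-1}\|^2+\|x-x_k\|^2-\|x-x_{k-1}\|^2.\tag{15}$$

Take $z=z^*\in Z^*$, where $L(z^*,\pi_{k+1})\le F^*$, and combine (14) with (15). The quantity $E_k=D(\pi,y_k)+\frac12\|x_{k-1}-x^*\|^2$ satisfies

$$E_{k+1}+\tfrac12\|x_k-x_{k-1}\|^2\le E_k.\tag{16}$$

Thus $x_k$ is bounded, $x_k-x_{k-1}\to0$, and $E_k$ converges. The right sides of (14) and (15) therefore tend to zero, and $d_k\to F^*$. Induction on $i$ bounds $y_k$ and $z_k$: use (16) at nodes that are not real-valued, and Lemma 2.2(b) at the others.

Let $(z^\circ,\pi^\circ)$ be a limit point of $(z_k,\pi_{k+1})$. As before, $y^{\circ i}\in\operatorname{dom}\gamma_i^*$. By (15) and upper semicontinuity, $\pi^\circ$ is dual optimal.

Next, fix an integer $T$ and apply Lemma 3.1(b) to iterations $k+1,\dots,k+T$. Since $x_k-x_{k-1}\to0$, passage to the limit gives $F_{Tc}(x^\circ,y^\circ)\le F^*$. Thus $x^\circ$ lies in the projection of each of the compact sets $C(Tc,y^\circ)\cap H$, and so $x^\circ\in X^*$.

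Finally, use (16) with $(x^\circ,\pi^\circ)$. The corresponding sequence $E_k$ is nonincreasing and has a subsequence tending to zero. Hence $x_k\to x^\circ$. □

## 4. Convergence Analysis: Finite Termination

We return to (5), and now take $h$ and $g_i$ affine and $X$ and $\gamma_i$ polyhedral. Minimizing $h$ over $C$ is then a linear program. Its dual function, in the variables $\lambda=(\mu^i,w^i)_{i=1}^m$, is

$$q(\lambda)=\inf\Big\{h(z)+\sum_i\big[\mu^{i\prime}(g_i(z)-\tau^i)-w^i(v^i-\beta^i)\big]:\ z\in Z,\ \beta^i\ge\gamma_i(\tau^i)\Big\}.$$

This function is concave and polyhedral. It attains its maximum $F^*$ on a polyhedron $\Lambda^*$. By Hoffman's bound (Ref. 16), there is an $\alpha>0$ such that

$$F^*-q(\lambda)\ge\alpha\operatorname{dist}(\lambda,\Lambda^*)\quad\text{for all }\lambda.\tag{17}$$

A pair with $w\ge0$ defines $\lambda(\pi)=(w^i\eta^i,w^i)_{i=1}^m$, and $q(\lambda(\pi))=\inf_ZL(\cdot,\pi)$. Put $\lambda_k=\lambda(\pi_k)$.

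**Proposition 4.1.** Let Assumption A hold, with data as above. Suppose that, for each $i$, either $\gamma_i$ is real-valued or $\partial h/\partial v^i>0$. Let $c_k\ge c>0$, and let $y_0$ be arbitrary. Then, for all sufficiently large $k$, we have $d_k=F^*$, and $\lambda_k$ is equal to a fixed element of $\Lambda^*$. For such $k$, the point $x_k$ is optimal if all weights $w_{k+1}^i$ are positive, or if the minimizer in (5) is unique.

The usual proof shows that successive multipliers approach each other. That may fail here, because multipliers with zero weight can keep moving. Instead, we lift the multipliers to a product of paraboloids,

$$\phi(y)=\big(y^i,-\tfrac12\|y^i\|^2\big)_{i=1}^m,\qquad\phi_k=\phi(y_k),$$

and show that a nonoptimal step leaves a point which is never approached again. The lifting is useful because

$$D(\pi,y)-D(\pi,\tilde y)=\lambda(\pi)'[\phi(\tilde y)-\phi(y)].\tag{18}$$

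**Proof of Proposition 4.1.** We first check that every $\lambda\in\Lambda^*$ has the form $\lambda(\pi)$. Finiteness of $q(\lambda)$ requires $w^i\ge0$. It also requires $\mu^i\in w^i\operatorname{dom}\gamma_i^*$ whenever $w^i>0$ or $\gamma_i$ is real-valued. Finally, it requires (6), with $\mu^j$ in place of $w^j\eta^j$. Backward induction gives $w^i\ge\partial h/\partial v^i$, so $w^i>0$ at every node that is not real-valued. This proves the claim.

The resulting pairs are dual optimal, so (14) holds for them with $c_k$ in place of $c$. This bounds $y_k^i$ at the nodes that are not real-valued. At the others, $\operatorname{dom}\gamma_i^*$ is bounded. Hence $\|\phi_k\|\le R$ for some $R$.

By (9), $z_k$ minimizes $L(\cdot,\pi_{k+1})$ over $Z$. Also, $\ell(z_{k+1},\pi_{k+1})\le0$ by (10). Using (11), we obtain

$$d_k+D(\pi_{k+1},y_k)/c_k=q(\lambda_{k+1})\le d_{k+1}\le F^*.\tag{19}$$

Let $l>k$ and $\lambda^*\in\Lambda^*$. Summing (14) from $k$ to $l-1$, and using (18) and $d_j\le F^*$, gives

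$$\lambda^{*\prime}(\phi_l-\phi_k)\ge c_k(F^*-d_k).$$

On the other hand, (18) and (19) give

$$\lambda_{k+1}'(\phi_l-\phi_k)=D(\pi_{k+1},y_k)-D(\pi_{k+1},y_l)\le c_k[q(\lambda_{k+1})-d_k].$$

Subtract, and choose $\lambda^*$ nearest to $\lambda_{k+1}$. By (17),

$$\operatorname{dist}(\lambda_{k+1},\Lambda^*)\,\|\phi_l-\phi_k\|\ge c_k[F^*-q(\lambda_{k+1})]\ge c\alpha\operatorname{dist}(\lambda_{k+1},\Lambda^*).$$

Thus $\lambda_{k+1}\notin\Lambda^*$ implies $\|\phi_l-\phi_k\|\ge c\alpha$ for every $l>k$. Since $\{\phi_k\}$ is bounded, this can happen only finitely often.

For large $k$, (19) now gives $d_k=F^*$ and $D(\pi_{k+1},y_k)=0$. Hence $y_{k+1}^i=y_k^i$ whenever $w_{k+1}^i>0$. The coefficients in (6) are constant, so backward induction gives $\lambda_{k+1}=\lambda_k$.

If all weights are positive, then $y_{k+1}=y_k$, and (7) gives $z_k\in C\cap H$. In any case, $F_{c_k}(\cdot,y_k)\le F$ and $d_k=F^*$, so $X^*$ is contained in the set of minimizers in (5). This proves the last assertion. □

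The proof bounds the number of nonoptimal steps by $(1+2R/c\alpha)^N$, where $N=\sum_i(r_i+1)$. We do not know whether a polynomial bound holds.

## 5. Convergence Analysis: Nonconvex Problems

We now drop Assumption A. Let $X=R^n$, let $h$ and $g_i$ be twice continuously differentiable, and let all $\gamma_i$ be real-valued.

Fix a Kuhn–Tucker pair $\bar\pi=(\bar w,\bar y)$ at $\bar x$, with $\bar w>0$, and put $\bar t^i=g_i(\bar z)$. Let $Y$ be the set of multiplier vectors of all Kuhn–Tucker pairs at $\bar x$. The second subderivative of $\gamma_i$ (Ref. 14, Chapter 13) is

$$d^2\gamma_i(s)=\liminf_{\sigma\downarrow0,\ \tilde s\to s}\ 2e_i(\bar t^i+\sigma\tilde s,\bar y^i)/\sigma^2.$$

The second-order sufficient condition is

$$\xi'\nabla^2_{zz}L(\bar z,\bar\pi)\xi+\sum_i\bar w^i\,d^2\gamma_i(\nabla g_i(\bar z)'\xi)>0\tag{20}$$

for all $\xi\ne0$ such that $\nabla\ell_i(\bar z,\bar y^i)'\xi=0$ for every $i$. Define the ellipsoids

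$$E_\delta=\{y:D(\bar\pi,y)\le\delta\}.$$

**Proposition 5.1.** Let (20) hold, and let $\delta>0$ be such that

$$w(\bar z,y)>0\quad\text{for all }y\in E_\delta.\tag{21}$$

Then $\bar x$ is a strict local minimizer of $F$. For every sufficiently small ball $B$ centered at $\bar x$, there are $c^*$ and $M$ with the following properties. Let $y_0\in E_\delta$ and $c_k\ge c^*$, and let the minimizations in (5) be taken over $B$.

(a) All $x_k$ are interior to $B$, all $y_k$ lie in $E_\delta$, the sequence $\{y_k\}$ converges to a point of $Y$, and

$$\sum_kc_k\|x_k-\bar x\|^2\le M\,D(\bar\pi,y_0).$$

(b) If all $\gamma_i$ are polyhedral and $y_0$ is sufficiently close to $\bar y$, then

$$\|x_k-\bar x\|+\operatorname{dist}(y_{k+1},Y)\le M\operatorname{dist}(y_k,Y)/c_k.\tag{22}$$

Condition (21) always holds for small $\delta$. In Example 1.2 the weights do not depend on $y$, so it holds for every $\delta$. There, as in Proposition 3.1 of Ref. 2, the initial multiplier may range over any bounded set.

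We first convert (20) into an inequality. Write $\sigma=\|z-\bar z\|$ and $\bar F=F(\bar x)$.

**Lemma 5.1.** Under (20), there are $\kappa,r>0$ such that, for all $(z,\tau)$ near $(\bar z,\bar t)$,

$$L(z,\bar\pi)+\sum_i\bar w^ie_i(\tau^i,\bar y^i)+r\rho^2\ge\bar F+\kappa\sigma^2.\tag{23}$$

**Proof.** Otherwise, (23) fails with $r=j$ and $\kappa=1/j$ at points tending to $(\bar z,\bar t)$ as $j\to\infty$. Necessarily $\sigma>0$ at these points. Since $L(\bar z,\bar\pi)=\bar F$ and $\nabla_zL(\bar z,\bar\pi)=0$, we have $e_i=O(\sigma^2)$ and $\rho=o(\sigma)$.

Pass to a subsequence on which $(z-\bar z)/\sigma\to\xi$. Then $(\tau^i-\bar t^i)/\sigma\to\nabla g_i(\bar z)'\xi$, and

$$v^i-\bar v^i=\bar y^{i\prime}(\tau^i-\bar t^i)+e_i+o(\sigma).$$

Hence $\nabla\ell_i(\bar z,\bar y^i)'\xi=0$. Dividing the failed inequality by $\sigma^2/2$ and passing to the limit contradicts (20). □

**Proof of Proposition 5.1.** Taking $z=z(x)$ and $\tau^i=g_i(z)$ in (23) gives $F(x)\ge\bar F+\kappa\|x-\bar x\|^2$ near $\bar x$.

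Choose $\delta'>\delta$ and $\omega>0$ so that all weights are at least $\omega$ for $y\in E_{\delta'}$ and $z$ near $\bar z$. Below, $B$ is small, $c$ is large, and $M$ denotes various constants independent of $x$, $y$, and $c$. For $x\in B$ and $y\in E_\delta$, put

$$\Delta=\|\tilde y-y\|,\qquad G=\bar F-F_c(x,y),\qquad A=D(\bar\pi,y)-D(\bar\pi,\tilde y).$$

By Lemma 2.2(a), $\Delta$ is bounded, $\rho\le M\Delta/c$, and $\sigma\le M(\|x-\bar x\|+\Delta/c)$.

*Step 1: Two inequalities.* Substitution of (8) in (23) gives

$$G+\kappa\sigma^2\le A/c+M\Delta^2/c^2.\tag{24}$$

Now suppose that $\tilde y\in E_{\delta'}$, and that either $x=\bar x$ or $\nabla_xF_c(x,y)=0$. By (9), $\nabla_zL(z,\tilde\pi)'(\bar z-z)=0$. Since the weights are positive and $\ell_i(\bar z,\cdot)\le0$, Taylor's theorem gives

$$\bar F\ge L(\bar z,\tilde\pi)\ge L(z,\tilde\pi)-M\sigma^2.$$

In view of (11), this implies

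$$\omega\Delta^2/2c\le G+M\sigma^2.\tag{25}$$

*Step 2: The smoothed function lies below $\bar F$ at $\bar x$.* Whenever $G\ge0$, (24) gives

$$D(\bar\pi,\tilde y)+c\kappa\sigma^2\le\delta+M/c.$$

Thus $G\ge0$ implies that $\tilde y$ is interior to $E_{\delta'}$ and $x$ is interior to $B$.

At $x=\bar x$, we have $\sigma\le M\Delta/c$. Hence, by (25), $\tilde y\in E_{\delta'}$ implies $G\ge0$. The set of $y\in E_\delta$ for which $\tilde y\in E_{\delta'}$ at $x=\bar x$ is therefore both open and closed in $E_\delta$. It contains $\bar y$, so it is all of $E_\delta$. Consequently, $F_c(\bar x,y)\le\bar F$ on $E_\delta$.

*Step 3: Convergence.* Let $x$ minimize $F_c(\cdot,y)$ over $B$. By Step 2, $G\ge0$, the point $x$ is interior, and (25) applies. Since $G\ge0$, the right side of (25) is at most a constant times the left side of (24). Hence $\Delta^2\le MA+M\Delta^2/c$. For large $c$, this and (24) yield

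$$\Delta^2+c\sigma^2\le M\,[D(\bar\pi,y)-D(\bar\pi,\tilde y)].\tag{26}$$

Thus $y_k\in E_\delta$ for all $k$, and summation gives the estimate in (a).

By (7) and (9), every limit point of $y_k$ lies in $Y$. Let $\pi$ be any Kuhn–Tucker pair at $\bar x$ whose multiplier vector lies in $E_{\delta'}$. Then $L(z_k,\pi)\ge\bar F-M\sigma_k^2\ge d_k-M\sigma_k^2$, so (10) gives

$$D(\pi,y_{k+1})\le D(\pi,y_k)+Mc_k\sigma_k^2.\tag{27}$$

The last terms are summable by (26). Taking $\pi$ to be a limit point of $\pi_k$ proves that $y_k$ converges.

*Step 4: The polyhedral case.* By (26), all $(z_k,y_k)$ are as close as we wish to $(\bar z,\bar y)$ if $y_0$ is close enough to $\bar y$. We claim that then $\sigma_k\le M\rho_k$.

If not, there are $(z_j,\tau_j,\pi_j)\to(\bar z,\bar t,\bar\pi)$, with $\pi_j=(w_j,\eta_j)$, such that

$$\eta_j^i\in\partial\gamma_i(\tau_j^i),\qquad\nabla_zL(z_j,\pi_j)=0,\qquad\rho_j=o(\sigma_j).$$

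We may assume that $(z_j-\bar z)/\sigma_j\to\xi$ and that the polyhedra $P_i=\partial\gamma_i(\tau_j^i)$ do not depend on $j$. Then $\bar y^i\in P_i\subset\partial\gamma_i(\bar t^i)$. Each $\eta\in P_i$ satisfies

$$\gamma_i(\tau_j^i)-\gamma_i(\bar t^i)=\eta'(\tau_j^i-\bar t^i).$$

It follows that $\nabla\ell_i(\bar z,\eta)'\xi=0$ for all $\eta\in P_i$, and that $d^2\gamma_i(\nabla g_i(\bar z)'\xi)=0$. In particular,

$$\nabla_zL(\bar z,\pi_j)'\xi=\nabla h(\bar z)'\xi=\nabla_zL(\bar z,\bar\pi)'\xi=0.$$

Therefore

$$0=\xi'[\nabla_zL(z_j,\pi_j)-\nabla_zL(\bar z,\pi_j)]/\sigma_j\to\xi'\nabla_{zz}^2L(\bar z,\bar\pi)\xi.$$

This contradicts (20) and proves the claim. Thus $\sigma_k\le M\Delta_k/c_k$.

Next, $y_{k+1}^i\in\partial\gamma_i(\tau^i)\subset\partial\gamma_i(\bar t^i)$. So $\lambda(\pi_{k+1})$ belongs to the polyhedral cone defined by $w^i\ge0$ and $\mu^i\in w^i\partial\gamma_i(\bar t^i)$. The equation $\nabla_zL(\bar z,\pi)=0$ is linear in $\lambda(\pi)$, and $\pi_{k+1}$ satisfies it with error at most $M\sigma_k$. Hoffman's bound and $w_{k+1}^i\ge\omega$ give $\operatorname{dist}(y_{k+1},Y)\le M\sigma_k$.

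Finally, apply (27) to the point $y^*\in Y$ nearest to $y_k$. This gives

$$\|y_{k+1}-y^*\|^2\le M\|y_k-y^*\|^2+M\Delta_k^2/c_k.$$

For large $c_k$, it follows that $\Delta_k\le M\operatorname{dist}(y_k,Y)$. These three estimates prove (22). □

For generic programs with kinks, the procedure itself selects points where the hypotheses of Proposition 5.1 hold at the active kinks. The use of Sard's theorem below follows Spingarn and Rockafellar (Ref. 17).

**Proposition 5.2.** In Example 1.4, let $X=R^n$, and let $h$ and $g_i$ be infinitely differentiable. Replace them by $h+a'x$ and $g_i+b^i$. For almost every $b$ and, given $b$, almost every $a$, the following holds.

For each compact $Q\subset R^n$, there are $\epsilon,c^*,M>0$ with this property. Let $c_k\ge c^*$ and $y_0\in[0,1]^m$, and let $x_0\in Q$ be any local minimizer of $F_{c_0}(\cdot,y_0)$. Take the later minimizations in (5) over $\|x-x_0\|\le\epsilon$. Then $(x_k,y_k)$ converges to a point $(\bar x,\bar y)$, where $\bar x$ is a strict local minimizer of $F$, and

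$$\|x_k-\bar x\|+\|y_{k+1}-\bar y\|\le M\|y_k-\bar y\|/c_k,\qquad k\ge1.$$

**Proof.** *Step 1: Generic Kuhn–Tucker pairs.* For a partition $I_-,I_0,I_+$ of the nodes, consider the equations

$$v^i=0\ \ (i\in I_-\cup I_0),\qquad v^i=g_i(z)\ \ (i\in I_+),\qquad g_i(z)=0\ \ (i\in I_0).\tag{28}$$

Their Jacobian with respect to $v$ and $(b^i)_{i\in I_0}$ is nonsingular. By Sard's theorem, for almost every $b$, their gradients in $z$ are independent at all solutions, for every partition. The solution set $\mathcal M$, if nonempty, is then a manifold of dimension $n-|I_0|$.

Form the Lagrangian

$$h+\sum_{I_+}w^ig_i+\sum_{I_0}\mu^ig_i-\sum_iw^iv^i.$$

Stationarity in $v$ determines $w^i$ smoothly from $z$ and those $\mu^j$ with $j>i$. Stationarity in $x$ then reads $a=\Phi(z,\mu)$, where $\Phi$ is smooth on the $n$-dimensional manifold $\mathcal M\times R^{I_0}$. The subsets $\{\mu^i=0\}$ and $\{\mu^i=w^i\}$ have measure zero, and so do their images. Almost every $a$ avoids these images and is a regular value of $\Phi$.

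Fix such $(a,b)$. For a Kuhn–Tucker pair, let the partition be given by the signs of $g_i(\bar z)$. Since $\mu^i=\bar w^i\bar y^i$, we have

$$\bar w^i\ne0,\qquad0<\bar y^i<1,\qquad i\in I_0.\tag{29}$$

Regularity of the value $a$ implies that $\nabla^2_{zz}L(\bar z,\bar\pi)$ is nondegenerate on the tangent space $T$ of $\mathcal M$. By (29), nearby pairs have the same partition, so regularity also shows that the pair is isolated. The points $(\bar x,\bar y)$ that give Kuhn–Tucker pairs with $\bar x\in Q$ form a compact set, and hence a finite one.

*Step 2: Limits of local minimizers.* Let $x_j\in Q$ be local minimizers of $F_{c_j}(\cdot,y_j)$, where $c_j\to\infty$ and $y_j\in[0,1]^m$. By Lemmas 2.1 and 2.2(a), a subsequence of $(z_j,\tilde\pi_j)$ converges to some $(\bar z,\bar\pi)$, where $\bar\pi$ is a Kuhn–Tucker pair.

For large $j$ and $i\notin I_0$, the function $p^i_{c_j}$ is affine near its argument, and $\tilde y_j^i=\bar y^i$. For $i\in I_0$, it is locally quadratic with second derivative $c_j$, by (29). The second-order necessary condition at $x_j$ is therefore

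$$\xi'\nabla^2_{zz}L(z_j,\tilde\pi_j)\xi+c_j\sum_{I_0}\tilde w_j^i\,(\nabla g_i(z_j)'\xi)^2\ge0\tag{30}$$

for all $\xi$ orthogonal to every $\nabla\ell_i(z_j,\tilde y_j^i)$.

In the limit, these gradients and the $\nabla g_i$, $i\in I_0$, arise from the gradients of (28) by an invertible transformation. They are thus independent, with orthogonal complement $T$. We can therefore prescribe the numbers $\nabla g_i(z_j)'\xi$, $i\in I_0$, in (30) while keeping $\xi$ bounded. Prescribing a coordinate vector gives $\bar w^i\ge0$. Prescribing zero shows that $\nabla^2_{zz}L(\bar z,\bar\pi)$ is positive semidefinite on $T$. By Step 1, $\bar w^i>0$ on $I_0$, and the Hessian is positive definite on $T$.

*Step 3: Reduction to Proposition 5.1.* By Step 2, if $c_0$ is large, then $(x_0,y_1)$ is as close as we wish to one of finitely many such points $(\bar x,\bar y)$. Moreover, $y_1^i=\bar y^i$ for $i\notin I_0$. At these nodes, and for $z$ near $\bar z$, the smoothing is exact and the multiplier stays fixed. We may therefore absorb them into the smooth maps.

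The remaining problem has positive weights and, by independence, a unique multiplier. It satisfies (20), because (29) makes $d^2\gamma_i$ infinite except at zero. Apply Proposition 5.1 on the ball of radius $2\epsilon$ about $\bar x$, with $\epsilon$ small. For large $c^*$, both $x_0$ and all minimizers on this ball lie within $\epsilon/2$ of $\bar x$. Minimization over $\|x-x_0\|\le\epsilon$ thus gives the same points, and (22) completes the proof. □

We close with an example that shows the effect of vanishing weights.

**Example 5.1.** Let

$$F(x)=\tfrac12\theta x^2+\max[0,|x|],$$

with $v^1=|x|$ and $v^2=\max[0,v^1]$. Fix $c_k=c$. The weights are $w^2=1$ and $w^1=\tilde y^2$.

Put $u=y^1+cx$. Let $\psi(u)=u^2/2$ for $|u|\le1$, and $\psi(u)=|u|-1/2$ otherwise. Up to a constant,

$$F_c(x,y)=\tfrac12\theta x^2+c^{-1}\psi\big(\max[0,\ y^2-\tfrac12(y^1)^2+\psi(u)]\big).$$

If $y^2=(y^1)^2/2$ and $|u|\le1$, then $\tilde y=(u,u^2/2)$, and stationarity reads

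$$\tfrac12cu^3+\theta(u-y^1)=0.\tag{31}$$

(i) Let $\theta=0$ and $y_0=(\beta,0)$, with $0<\beta\le1$. Every $x$ with $|u|\le\beta$ is a minimizer. The choice $u=-y_k^1$ gives $y_{k+1}=(-y_k^1,0)$ and $|x_k|=2\beta/c$ for all $k$. Thus the conclusions about $x_k$ in Propositions 3.1 and 4.1 need some qualification such as those stated.

(ii) Let $\theta=1$ and $y_0=(\beta,\beta^2/2)$, with $0<\beta\le1$. By (31), $y_k^1\sim(ck)^{-1/2}$ and $x_k\sim-\frac12(ck)^{-3/2}$. Convergence is sublinear, although $F$ is strongly convex and piecewise quadratic.

(iii) Let $\theta=-1$. The point $\bar x=0$, with $\bar y=(0,1/2)$, satisfies (20), and (21) holds exactly when $\delta<1/8$. For $c>4$, take $y_0=(2/\sqrt c,\,2/c)$. Then

$$D(\bar\pi,y_0)=1/8+2/c^2.$$

The only real root of (31) is $u=-y^1$. There is no stationary point with $|u|>1$ and $|x|\le1/2$, since the second term of $F_c$ then has slope exceeding $1/2$ in absolute value. The procedure therefore alternates between $x=\pm4c^{-3/2}$. For every $\delta>1/8$, the conclusion of Proposition 5.1 fails for all large fixed penalties, so (21) gives the exact threshold for $\delta$ in this example.

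## References

1. GRANT, M., BOYD, S., and YE, Y., *Disciplined Convex Programming*, Global Optimization: From Theory to Implementation, Springer, pp. 155–210, 2006.
2. BERTSEKAS, D. P., *Approximation Procedures Based on the Method of Multipliers*, Journal of Optimization Theory and Applications, Vol. 23, No. 4, 1977.
3. BERTSEKAS, D. P., *Nondifferentiable Optimization via Approximation*, Mathematical Programming Study 3, pp. 1–25, 1975.
4. ROCKAFELLAR, R. T., *Augmented Lagrangians and Applications of the Proximal Point Algorithm in Convex Programming*, Mathematics of Operations Research, Vol. 1, pp. 97–116, 1976.
5. BERTSEKAS, D. P., *Necessary and Sufficient Conditions for a Penalty Method to Be Exact*, Mathematical Programming, Vol. 9, pp. 87–99, 1975.
6. FERNÁNDEZ, D., and SOLODOV, M. V., *Local Convergence of Exact and Inexact Augmented Lagrangian Methods under the Second-Order Sufficient Optimality Condition*, SIAM Journal on Optimization, Vol. 22, pp. 384–407, 2012.
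7. HANG, N. T. V., and SARABI, E., *Convergence of Augmented Lagrangian Methods for Composite Optimization Problems*, arXiv:2307.15627, 2023.
8. DE MARCHI, A., and ORBAN, D., *Envelopt: Constrained Convex Composite Optimization*, arXiv:2609.29521, 2026.
9. PAPAVASSILOPOULOS, G., *Algorithms for a Class of Nondifferentiable Problems*, MS Thesis, University of Illinois, Urbana, 1977.
10. HODA, S., GILPIN, A., PEÑA, J., and SANDHOLM, T., *Smoothing Techniques for Computing Nash Equilibria of Sequential Games*, Mathematics of Operations Research, Vol. 35, pp. 494–512, 2010.
11. FARINA, G., KROER, C., and SANDHOLM, T., *Optimistic Regret Minimization for Extensive-Form Games via Dilated Distance-Generating Functions*, arXiv:1910.10906, 2019.
12. ZHANG, Z., and LAN, G., *Optimal Algorithms for Convex Nested Stochastic Composite Optimization*, arXiv:2011.10076, 2020.
13. CHEN, G., and TEBOULLE, M., *Convergence Analysis of a Proximal-Like Minimization Algorithm Using Bregman Functions*, SIAM Journal on Optimization, Vol. 3, pp. 538–543, 1993.
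14. ROCKAFELLAR, R. T., and WETS, R. J. B., *Variational Analysis*, Springer, Berlin, 1998.
15. MANGASARIAN, O. L., *Nonlinear Programming*, McGraw-Hill, New York, 1969.
16. HOFFMAN, A. J., *On Approximate Solutions of Systems of Linear Inequalities*, Journal of Research of the National Bureau of Standards, Vol. 49, pp. 263–265, 1952.
17. SPINGARN, J. E., and ROCKAFELLAR, R. T., *The Generic Nature of Optimality Conditions in Nonlinear Programming*, Mathematics of Operations Research, Vol. 4, pp. 425–430, 1979.
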